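\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sos}{\le_{\mathrm{sos}}}
\newcommand{\op}{\mathrm{op}}
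\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\proj}{proj}
\newcommand{\Guess}{\texttt{Guess}}
\newcommand{\Agg}{\texttt{DP-Aggregate}}
\newcommand{\Mom}{\texttt{DP-Moments}}
\newcommand{\Cen}{\texttt{DP-Centers}}
\allowdisplaybreaks

\title{Private Data Generation when Clusters\\Are Neither Gaussian nor Separated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A practical way to generate differentially private (DP) synthetic data is to cluster embeddings and sample from a Gaussian fitted to each cluster. The analysis of this method assumes that the data is exactly a Gaussian mixture model (GMM) with well-separated components. With no assumption at all, the number of samples must be exponential in the dimension. We determine what happens between these extremes.

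Suppose only that the data has R\'enyi divergence at most $\kappa$ from some unknown mixture of $k$ Gaussians with covariances at most $\sigma^2I$. The components may overlap or be degenerate, and the data may be, for example, a mixture conditioned on an arbitrary unknown event of probability $e^{-\kappa}$. For every $\alpha\le\sigma$, we give an $\eps$-DP algorithm whose output is within Wasserstein distance $\alpha$ of the data distribution itself. It uses $n=\eps^{-1}\exp(\tilde O(\kappa^2\sigma^2/\alpha^2))$ samples and $\poly(n)$ time, where $k$ and the dimension $d$ enter the exponent only polylogarithmically. We also prove that $\exp(\Omega(\min\{d,\kappa^2\sigma^2/\alpha^2\}))$ samples are necessary, even for one known Gaussian, without privacy, and with unlimited computation. Thus a misspecified mixture imposes no floor on the error, and we identify its cost up to logarithmic factors in the exponent.
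\end{abstract}

\section{Introduction}

Models trained on personal data can leak that data, and differential privacy (DP)~\cite{DMNS06} is the standard way to rule this out. One can privatize each training run, or one can release a private synthetic dataset once and let anyone train on it. The second option requires the synthetic data to resemble the real data on tasks that are unknown at the time of release. For Lipschitz losses this means closeness in Wasserstein distance, which for general data in $\R^d$ takes $\exp(\Omega(d))$ samples.

Zhou, Zhou, Mirrokni, Epasto, and Cohen-Addad~\cite{ZZM25} proposed a simple way around this obstacle: embed the data, cluster the embeddings privately, and fit a Gaussian to each cluster. They report accuracy competitive with direct private training. They also prove a Wasserstein guarantee when the embeddings follow a Gaussian mixture model (GMM) exactly and the means are $\Omega(\sigma\sqrt{d/w_{\min}})$ apart. Here $\sigma^2$ bounds the variances of the components and $w_{\min}$ is the smallest weight. The picture that motivates their method is much looser, since it asks only for clusters that are roughly Gaussian. This leaves a basic question.
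\begin{quote}
\emph{How much data and computation does private synthetic data require when a Gaussian mixture is only a rough description of the input?}
\end{quote}
Any method that outputs the fitted mixture inherits its misfit. We show that this loss can be avoided. A rough mixture supplies coordinates in which the remaining structure of the data can be learned, however irregular that structure is. The cost is exponential in the square of the misfit, while the dimension contributes only logarithms to the exponent.

\subsection{Problem Definition}

We receive $n$ independent records from a distribution $\calD$ on $\R^d$ and must publish a sampler for a distribution $\widetilde\calD$. The release must be $\eps$-DP on every input. With high probability it should satisfy $W_2(\calD,\widetilde\calD)\le\alpha$, where $W_2$ is the Wasserstein distance for the unnormalized Euclidean norm. This controls the estimation error of all $\Lambda$-Lipschitz losses $f$ at once:
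\begin{equation}\label{eq:loss}
\bigl|\E_{\calD}f-\E_{\widetilde\calD}f\bigr|\le\Lambda\,W_1(\calD,\widetilde\calD)\le\Lambda\,W_2(\calD,\widetilde\calD)\le\Lambda\alpha\,.
\end{equation}
We aim for $\alpha\le\sigma$. For comparison, two draws from $\calN(0,\sigma^2I)$ are about $\sigma\sqrt{2d}$ apart.

\paragraph{Measuring the misfit.}
Let $D_2(\calD\|G)=\log\int(d\calD/dG)^2\,dG$ be the R\'enyi divergence of order two.

\begin{definition}\label{def:class}
The class $\calC(k,\kappa,\sigma,R)$ consists of all distributions $\calD$ on $\R^d$ such that $D_2(\calD\|G)\le\kappa$ for some mixture $G=\sum_{i=1}^kw_i\calN(\mu_i,\Sigma_i)$ with $\norm{\mu_i}\le R$ and $0\preceq\Sigma_i\preceq\sigma^2I$.
\end{definition}

The algorithm knows the bounds $k,\kappa,\sigma,R$ and nothing else about $G$. We take $\kappa\ge1$ and $R\ge\sigma$. There is no condition on separation, weights, or condition numbers, and no smoothness condition on $\calD$.

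\paragraph{Examples.}
The class contains the following distributions. The last two use the joint convexity of $e^{D_2}$.
\begin{enumerate}
\item A GMM conditioned on any event of probability at least $e^{-\kappa}$, or reweighted by any density bounded by $e^\kappa$. This models unknown filtering and selection bias.
\item A mixture of $k$ clusters, each within divergence $\kappa$ of its own Gaussian.
\item An arbitrary distribution on $k$ balls of radius $\sigma\sqrt\kappa$, plus independent $\calN(0,\sigma^2I)$ noise.
\end{enumerate}
The misfit matters at our target accuracy. Conditioning $\calN(0,\sigma^2I)$ on the signs of $\lfloor\kappa\rfloor$ coordinates gives a distribution at $W_2$ distance $\Omega(\sigma\sqrt\kappa)$ from every Gaussian. Also, since the event in the first example is arbitrary, no finite sample suffices to learn the class in total variation distance.

\subsection{Our Contributions}

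Throughout, $\tilde O$ hides a fixed power of $\log(dk\kappa R/(\alpha\beta))$, where $\beta$ is the failure probability.

\begin{theorem}[Informal Generation; see Theorem~\ref{thm:main}]\label{thm:inf-main}
Let $\alpha\le\sigma$. Algorithm~\ref{alg:main} is $\eps$-DP, takes
\[
n=\frac1\eps\exp\left(\tilde O\left(\frac{\kappa^2\sigma^2}{\alpha^2}\right)\right)
\]
samples from any $\calD\in\calC(k,\kappa,\sigma,R)$, and runs in $\poly(n)$ time. With probability $1-\beta$, it outputs a sampler for a distribution $\widetilde\calD$ with $W_2(\calD,\widetilde\calD)\le\alpha$.
\end{theorem}

The cost is quasi-polynomial in $d$ and $k$ when $\kappa$ and $\sigma/\alpha$ are polylogarithmic. If the other parameters are polynomial in $d$, it stays subexponential up to $\kappa\sigma/\alpha=d^{0.49}$. We are not aware of an earlier subexponential bound for this class, even for $k=1$ and without privacy. By~\eqref{eq:loss}, the synthetic data can replace the real data for training any model with a Lipschitz loss (Corollary~\ref{cor:training}).

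The dependence of the exponent on the misfit and on the accuracy is optimal.

\begin{theorem}[Informal Lower Bound; see Theorem~\ref{thm:lower}]\label{thm:inf-lower}
Let $\kappa$ and $d$ exceed an absolute constant and let $\alpha\le\sigma$. Every algorithm that learns $\calC(1,\kappa,\sigma,R)$ to $W_1$ error $\alpha$ needs
\[
\exp\left(\Omega\left(\min\left\{d,\ \frac{\kappa^2\sigma^2}{\alpha^2}\right\}\right)\right)
\]
samples. This holds without privacy and with unlimited computation.
\end{theorem}

A noisy histogram on a fine grid uses $\eps^{-1}\exp(\tilde O(d))$ samples. So for constant $\eps$, the logarithms of the optimal sample size and of the optimal running time are both $\tilde\Theta(\min\{d,\kappa^2\sigma^2/\alpha^2\})$.

The main step toward Theorem~\ref{thm:inf-main} is to find a mixture that fits nearly as well as the unknown one.

\begin{theorem}[Informal Coarse Fitting; see Theorem~\ref{thm:coarse}]\label{thm:inf-coarse}
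Let $p$ be the density of $\calD\in\calC(k,\kappa,\sigma,R)$ after adding Gaussian noise of total variance $\alpha^2/16$. In time $\exp(\tilde O(\kappa^2))$, one can privately compute a GMM with density $q$ and covariances at most $6\sigma^2I$ such that $\log(p/q)\le\tilde O(\kappa)$ on all but an inverse polynomial fraction of the data.
\end{theorem}

\subsection{Related Works}

\paragraph{DP synthetic data.}
On a bounded subset of $\R^d$, the optimal Wasserstein error decays as $(\eps n)^{-1/d}$~\cite{BSV24,HVZ23}. Better rates are known for data of low intrinsic dimension~\cite{HSVZ23,He26}, an assumption that already fails for $\calN(0,I_d)$. Another line of work restricts the class of test functions~\cite{DHZ26,RWM26}. Afzali et al.~\cite{AAB26} reduce private to non-private learning in total variation distance, where our class is not learnable. The closest work in its goal is~\cite{ZZM25}. On exact, well-separated mixtures their algorithm takes polynomial time and is faster than ours.

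\paragraph{(DP) Gaussian mixture models.}
Efficient private algorithms for exact mixtures under separation conditions appear in~\cite{KSSU19,AAL23}. Without privacy or separation, the algorithms of~\cite{MV10,BDJ22,CKS24,CK26} for general covariances take time at least exponential in $k$. For total variation distance, statistical query lower bounds suggest that this is necessary~\cite{DKS17}. Quasi-polynomial time is known for identity covariances, including the third example above with balls of constant radius~\cite{GKL24}, and for bounded condition number~\cite{CK26}.

The closest work in technique is that of Chen and Kalavasis~\cite{CK26}. They find a list of crude Gaussian references, approximate square roots of density ratios by polynomials, and maximize likelihood over positive semidefinite (PSD) models~\cite{MBR20}. Our last step is their fitting method. Their approximation lemma concerns a ratio of two Gaussians. We must handle arbitrary bounded ratios, and we must find the references from data that is not Gaussian.

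\paragraph{Truncated data.}
The parameters of a Gaussian cannot be recovered under an arbitrary unknown truncation~\cite{DGTZ18}. Algorithms therefore assume an oracle for the truncation set or a bound on its complexity, such as its surface area~\cite{KTZ19}. Theorem~\ref{thm:inf-main} shows that neither is needed to imitate the truncated distribution.

\paragraph{List-decodable estimation.}
We use sum-of-squares moment certificates as in~\cite{KSS18}. Lemma~\ref{lem:guess} is a version of the difference-of-pairs method of~\cite{DKK22}, which we prove in the form we need. For Gaussian inliers of weight $w$, covariances can be list-decoded in time $d^{\poly(1/w)}$~\cite{IK22}, or in polynomial time with relative Frobenius error $\poly(1/w)$~\cite{DKL23}. Neither bound suffices here. We also draw on recursive preconditioning~\cite{KLSU19}, the use of batches in list decoding~\cite{DJKS23}, and sample-and-aggregate with hashing~\cite{NRS07,NS18}.

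\subsection{Preliminaries}

Background facts are collected in Appendix~\ref{app:prelim}.

\paragraph{Notation.}
We write $\gamma=\calN(0,I_d)$. For measures, $\nu\le a\mu$ means that $\nu(A)\le a\mu(A)$ for every event $A$. The second moment matrix of $\nu$ is $C_\nu=\E_{u\sim\nu}uu^\top$. The Euclidean, Frobenius, operator, and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_\op$, and $\norm{\cdot}_*$. Constants hidden by $O(\cdot)$ are absolute. As is customary, we count real arithmetic operations and treat semidefinite programs as solvable in polynomial time.

\section{Overview of Techniques \& Utility Analysis}

Algorithm~\ref{alg:main} gives the method with $\sigma=1$. Its parameters are set in Appendix~\ref{app:params}.

\begin{algorithm}[ht]
\caption{DP Generation from a Misspecified Mixture}\label{alg:main}
\begin{algorithmic}[1]
\State Add $\calN(0,\lambda_0I)$ noise to each record. Every call below reads fresh records.
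\State $\calS\gets\{S_0\}$\label{line:start}
\For{$s=1,\dots,T$}
\State $\calS\gets\{(S+\widehat C)/2: S\in\calS,\ \widehat C\in\Mom(S)\}$
\EndFor
\State In each $S\in\calS$, lower every eigenvalue above $6$ to $6$.\label{line:clip}
\State $\{(m_j,S_j)\}_{j=1}^L\gets\{(m,S):S\in\calS,\ m\in\Cen(S)\}$\label{line:centers}
\State Fit the weights of $q=\sum_j\omega_j\calN(m_j,S_j)$ by private maximum likelihood.\label{line:weights}
\For{each remaining record $x$}
\State Draw a cluster $J$ from the posterior of $q$ given $x$, and set $Z\gets S_J^{-1/2}(x-m_J)$.\label{line:assign}
\State $Z'\gets e^{-\tau}Z+\sqrt{1-e^{-2\tau}}\,\zeta$, where $\zeta\sim\gamma$.\label{line:smooth}
\EndFor
\State Fit a PSD model of degree $D$ to the pairs $(J,Z')$ by private maximum likelihood.\label{line:fit}
\State \textbf{return} the sampler that draws $(j,z)$ from the model and outputs $\proj(m_j+S_j^{1/2}z)$.
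\end{algorithmic}
\end{algorithm}

\subsection{Subroutines}

\paragraph{Private list estimation.}
Both \Mom{} and \Cen{} rest on one primitive. Suppose that an $e^{-t}$ fraction of a distribution has certifiably small $2t$-th moments around a point $\theta$. A semidefinite program then produces a guess that is close to $\theta$ with small but usable probability. We run it on many disjoint blocks, hash the guesses, and release noisy averages of the buckets. The result is a private list with an entry near $\theta$ (Appendix~\ref{app:list}).

\subsection{Synthetic Embeddings}

\paragraph{Learning covariances.}
We start from a large multiple of the identity. In each round we whiten by the current matrix $S$, list-decode the second moment of a cluster, and average it with $S$. Logarithmically many rounds reach the smallest relevant scale. The difficulty is that each estimate is too small in some unknown directions. After whitening, these directions have large variance and spoil the next estimate. Losing even a constant factor per round would cost $\poly(d)$ in the exponent.

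We prevent this growth by decoding the second moment of a \emph{batch} of $b$ records. Suppose that the cluster has weight at least $e^{-h}$ and is dominated by $e^h$ times a Gaussian. A batch lies in the cluster with probability $e^{-hb}$, so we must use moments of order about $hb$. For the Gaussian part of the fluctuations, this exactly cancels the gain from averaging. The unknown directions behave differently. If there are at most $N$ of them, their contribution concentrates once $b\gg N$, and conditioning on this costs only a factor of two. The error from earlier rounds thus determines the batch size but barely affects the new error (Lemma~\ref{lem:batch}). Measuring errors against matrices of bounded operator and Frobenius norm lets us take $h$, $N$, and $b$ all of order $\tilde O(\kappa)$.

\paragraph{Learning means and weights.}
In the few directions that remain unknown, we cut each cluster into small cells and list-decode a center for every cell. Maximum likelihood then moves the weight onto useful entries of the list. This proves Theorem~\ref{thm:inf-coarse}.

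\paragraph{Learning the rest.}
We never try to recover the true clusters. Instead, each record is assigned at random according to the posterior of $q$. Outside a rare event, the label and the whitened record then have density $O(e^K)$ with respect to an independent label and standard Gaussian, where $K=\tilde O(\kappa)$.

Next we run the Ornstein--Uhlenbeck process for time $\tau$. This moves each record by about $\sqrt{\tau d}$. Because it preserves the Gaussian, it moves the \emph{distribution} by only $O(\sqrt{\tau K})$. So we can take $\tau\approx\alpha^2/K$, with no factor of $d$. After this smoothing, the square root of any density bounded by $e^K$ is close to a polynomial of degree $\tilde O(K/\tau)=\tilde O(\kappa^2/\alpha^2)$ (Lemma~\ref{lem:degree}). Fitting such a model is a convex problem.

\subsection{Lower Bound}

Gaussian space contains $\exp(\Omega(\kappa^2/\alpha^2))$ sets that are $5\alpha$ apart and have total mass at least $2e^{-\kappa}$. We build them from random spherical caps, adapting the random polytopes of Nazarov~\cite{Naz03} (see also~\cite{KOS08}). Until two samples fall in the same set, a learner cannot tell whether the data occupies all of the sets or only half.

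\section{Limitations \& Future Works}

\paragraph{Practicality.}
The hidden factor in our exponent is the fifteenth power of a logarithm. The algorithm settles the complexity of the problem up to this factor, and is not meant to be run as stated.

\paragraph{Other measures of misfit.}
A bound on KL divergence is not enough for $W_2$. Mass $\delta$ at distance $\sigma/\sqrt\delta$ costs $O(1)$ in KL divergence and $\Omega(\sigma)$ in $W_2$, and it is invisible when $\delta\ll1/n$. We do not know whether a KL bound suffices for an equally fast algorithm in $W_1$.

\section{Conclusion}

Generating private data by clustering needs neither Gaussian clusters nor separated ones. A mixture that describes the data to within divergence $\kappa$ replaces the dimension in the exponent by $\kappa^2\sigma^2/\alpha^2$, up to logarithmic factors, and no algorithm can do better.

\appendix

\section{Deferred Preliminaries}\label{app:prelim}

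\subsection{Differential Privacy}

An algorithm is $\eps$-DP if replacing one record changes the probability of each output event by a factor of at most $e^\eps$. Adding independent Laplace noise of scale $\Delta$ to the coordinates of a statistic of $\ell_1$-sensitivity $\Delta$ is $1$-DP~\cite{DMNS06}.

\begin{theorem}[Subsampling; \cite{BBG18}]\label{thm:subsample}
Running a $1$-DP algorithm on a uniformly random set of $n_1$ out of $n$ records is $\log(1+(e-1)n_1/n)$-DP.
\end{theorem}

\begin{lemma}[Private convex optimization]\label{lem:sgd}
Let $\Omega\subseteq\R^m$ be a compact convex set of diameter at most $4$ with efficient projections. Suppose that the loss of every record is convex on $\Omega$, with gradients of norm at most $\Lambda$. There is a $1$-DP algorithm that uses $\poly(m,\Lambda,1/\eta)$ samples and time and, with probability $1-\eta$, returns a point of excess population loss at most $\eta$.
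\end{lemma}

\begin{proof}
Run one pass of projected stochastic gradient descent, adding Laplace noise of scale $2\sqrt m\Lambda$ to each gradient. The noisy gradients are unbiased and have second moment $O(m^2\Lambda^2)$. After $n$ steps the average iterate has expected excess loss $O(m\Lambda/\sqrt n)$~\cite{NJLS09}. Make this at most $\eta^2$ and apply Markov's inequality.
\end{proof}

\subsection{Sum-of-Squares Certificates}

We use two sets $\calT$ of \emph{tests}. Each is described by equations with slack variables $s$ and $U$.
\begin{itemize}
\item \emph{Vector tests} are vectors $v$ with $\norm v\le1$. The equation is $\norm v^2+s^2=1$.
\item \emph{Matrix tests} are symmetric $d\times d$ matrices $Q$ with $\norm Q_\op\le1$ and $\norm Q_F^2\le N$, for a given integer $N\ge1$. The equations are $Q^2+U^\top U=I$ and $\norm Q_F^2+s^2=N$.
\end{itemize}
Let $\norm y_\calT=\sup_{v\in\calT}\ip{v,y}$. For matrix tests we write $\norm{\cdot}_{(N)}$. If $Q$ is a test and $\norm M_\op\le1$, then $M^\top QM$ is a test. Hence for every square matrix $M$,
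\begin{equation}\label{eq:contract}
\norm{MEM^\top}_{(N)}\le\norm M_\op^2\norm E_{(N)}\,.
\end{equation}

For polynomials $f,g$ in the test variable, $f\sos g$ means that $g-f$ is a sum of squares plus polynomial multiples of the defining equations. This implies $f\le g$ on $\calT$. All our certificates have degree at most $2t$, for the $t$ in use, so the relation is a semidefinite constraint of size $(2m)^{O(t)}$ in ambient dimension $m$. We use the following standard rules.
\begin{enumerate}[(S1)]
\item The relation is preserved by sums, by expectations, and by multiplication with a sum of squares. If $f_y$ is a sum of squares for each $y$ and $\nu\le a\mu$, then $\E_\nu f_y\sos a\E_\mu f_y$.
\item Nonnegative quadratic forms and nonnegative binary forms are sums of squares. So linear forms satisfy $(f+g)^{2t}\sos2^{2t-1}(f^{2t}+g^{2t})$ and $g^{2t}+2tg^{2t-1}(f-g)\sos f^{2t}$. The latter gives $(\E f)^{2t}\sos\E f^{2t}$ for a random linear form $f$.
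\item For matrix tests, $\norm{QM}_F^2\sos\norm M_F^2$ for every matrix $M$ of polynomials.
\end{enumerate}

\subsection{Gaussian Analysis}

For $\zeta\sim\calN(0,1)$ and $|s|\le1/4$,
\begin{equation}\label{eq:mgf}
\log\E e^{s(\zeta^2-1)}\le2s^2\,.
\end{equation}
The Ornstein--Uhlenbeck operator is $U_\tau f(x)=\E_{\zeta\sim\gamma}f(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\zeta)$. It is self-adjoint on $L^2(\gamma)$, so it also describes how densities with respect to $\gamma$ evolve.

\begin{theorem}[Otto and Villani~\cite{OV00}]\label{thm:ov}
If $f$ is a bounded probability density with respect to $\gamma$, then $W_2^2(f\gamma,(U_\tau f)\gamma)\le\tau\KL(f\gamma\|\gamma)$.
\end{theorem}

Indeed, they show that the flow has $W_2$-speed at most $\sqrt{I_s}$, where the Fisher information $I_s$ is the rate at which the KL divergence decreases. The statement follows by Cauchy--Schwarz.

\begin{theorem}[Hypercontractivity; see \cite{OD14}]\label{thm:hyper}
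A polynomial $f$ of degree $j$ satisfies $\norm f_{L^a(\gamma)}\le(a-1)^{j/2}\norm f_{L^2(\gamma)}$ for $a\ge2$.
\end{theorem}

\section{Private List Estimation}\label{app:list}

In this section $\calT\subseteq\R^m$ is either set of tests, $\Gamma\ge\max\{m,10\}$, $\rho\ge1$, and $t\ge\log\Gamma$ is an integer. Both sets of tests satisfy $\norm v^2\sos m$.

\begin{definition}
A point $\theta$ is a \emph{$(t,\rho)$-center} of a distribution $\mu$ on $\R^m$ if there is a distribution $\nu\le e^t\mu$ with
\[
\E_{Y\sim\nu}\ip{v,Y-\theta}^{2t}\sos\rho^{2t},
\]
such that $\theta$ and the support of $\nu$ lie in the Euclidean ball of radius $\Gamma$.
\end{definition}

It will be essential that the constant in the next error bound does not depend on $t$.

\begin{lemma}\label{lem:guess}
There is an algorithm \Guess{} that uses $\Gamma^{O(t)}$ time and samples from $\mu$ and has the following property, for some $p_0=\Gamma^{-O(t)}$ with $p_0\le e^{-t}$. For each $(t,\rho)$-center $\theta$, with probability at least $p_0$ its output satisfies $\norm{\hat\theta-\theta}_\calT=O(\rho)$. The output is always a convex combination of $0$ and of samples of norm at most $\Gamma$.
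\end{lemma}

\begin{proof}
Draw $y_1,\dots,y_n$ and replace every point of norm above $\Gamma$ by $0$. Write $\mu$ as a mixture in which $\nu$ has weight $e^{-t}$, and let $\mathcal I$ index the points drawn from $\nu$. Put $w=e^{-t}/2$. For a suitable $n=\Gamma^{O(t)}$, Chebyshev's inequality gives the following with probability at least $1/2$. We have $|\mathcal I|\ge wn$, and the average of $(y_a-\theta)^{\otimes2t}$ over $a\in\mathcal I$ differs from its expectation by a tensor $E$ of Euclidean norm at most $m^{-t}$. Viewing $E$ as a matrix shows that $\ip{E,v^{\otimes2t}}\sos m^{-t}\norm v^{2t}\sos1$. Therefore
\begin{equation}\label{eq:empirical}
\frac1{|\mathcal I|}\sum_{a\in\mathcal I}\ip{v,y_a-\theta}^{2t}\sos2\rho^{2t}.
\end{equation}
We condition on this event.

\underline{The program.}
For a symmetric $W\in[0,1]^{n\times n}$, let $F_W(v)=n^{-2}\sum_{a,b}W_{ab}\ip{v,y_a-y_b}^{2t}$. The algorithm solves
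\[
\text{maximize}\quad\frac1{n^2}\sum_{a,b}W_{ab}-\frac{w^2}{16}M
\qquad\text{subject to}\quad M\ge0,\quad F_W\sos M(3\rho)^{2t}.
\]
Let $V_c=\{a:W_{ac}\ge1/2\}$, which contains $c$ at an optimum. The output is the average of $y_a$ over $a\in V_c$, for a uniformly random $c$. It suffices to find one good $c$, since then $p_0=1/(2n)$ works.

Comparing the optimum with $(0,0)$ gives $M\le16/w^2$. The indicator $W^*$ of $\mathcal I\times\mathcal I$ satisfies $F_{W^*}\sos(3\rho)^{2t}$ by~\eqref{eq:empirical} and (S2). So the entrywise maximum of $W$ and $W^*$ is feasible together with $M+1$. Optimality gives $\sum_{a,b\in\mathcal I}(1-W_{ab})\le|\mathcal I|^2/16$. Hence at least three quarters of all $c\in\mathcal I$ have $|V_c\cap\mathcal I|\ge|\mathcal I|/2$.

\underline{Rounding.}
Let $\chi=w^3/\Gamma^2$, and call $(a,b)$ \emph{thin} if $|V_a\cap V_b|<\chi n$. A thin pair lies in $V_c\times V_c$ for fewer than $\chi n$ values of $c$. So for at least half of all $c\in\mathcal I$, the set $V_c\times V_c$ contains at most $2\chi n^2/w$ thin pairs. Fix a $c$ with both properties and a test $v$. Let $(a,b)$ be uniform on $V_c\times(V_c\cap\mathcal I)$, a set of size at least $w^2n^2/4$. Then
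\[
\ip{v,\hat\theta-\theta}=\E\ip{v,y_a-y_b}+\E\ip{v,y_b-\theta}.
\]
The last term is at most $2\rho$ by~\eqref{eq:empirical} and Jensen's inequality. The pair is thin with probability at most $8/\Gamma^2$, so thin pairs contribute at most $(8/\Gamma^2)\cdot2\Gamma\sqrt m\le16$ to the first term. For any other pair, averaging over $V_a\cap V_b$ gives
\[
\ip{v,y_a-y_b}^{2t}\le\frac{4^t}{\chi n}\sum_{j}\Bigl(W_{aj}\ip{v,y_a-y_j}^{2t}+W_{bj}\ip{v,y_b-y_j}^{2t}\Bigr).
\]
Summing over pairs, we get
\[
\E\bigl[\one\{\text{not thin}\}\ip{v,y_a-y_b}^{2t}\bigr]\le\frac{8\cdot4^t}{\chi w^2}F_W(v)\le e^{O(t)}\rho^{2t},
\]
because $\Gamma\le e^t$. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $\mu$ be a distribution on the Euclidean ball of radius $\Gamma$, let $r\ge1$, and let $p_0\le1/\Gamma$. There is a $1$-DP algorithm \Agg{} that outputs a list of points, with list size, sample size, and time all $\Gamma^{O(\log(1/p_0))}$. For each $\theta$ with $\mu\{y:\norm{y-\theta}\le r\}\ge p_0$, with probability $1-p_0$ the list has a point within distance $30r$ of $\theta$.
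\end{lemma}

\begin{proof}
Rescale so that $r=1$, and note that $\norm\theta\le2\Gamma$. Let $s=\lceil\log_2(9\Gamma/p_0)\rceil$. In one trial, draw $A\in\R^{s\times m}$ with independent $\calN(0,1/s)$ entries, and draw $a$ uniformly from the ball of radius $7\Gamma$ in $\R^s$. Let $B=\{y:\norm{Ay-a}\le4\}$. Estimate $\mu(B)$ and $\E[Y\one_B(Y)]$ with the Laplace mechanism on $\poly(1/p_0)$ fresh samples, and output the ratio.

For fixed $x\ne0$, we have $\Pr[\norm{Ax}>3\norm x]\le1/9$ and $\Pr[\norm{Ax}\le\norm x/4]\le(\sqrt e/4)^s\le2^{-s}$. By Markov's inequality, the following hold together with probability at least $5/9$.
\begin{enumerate}[(i)]
\item $\norm{A\theta}\le6\Gamma$.
\item The points with $\norm{y-\theta}\le1$ and $\norm{A(y-\theta)}\le3$ have mass at least $p_0/2$.
\item The points with $\norm{y-\theta}>20$ and $\norm{A(y-\theta)}\le5$ have mass at most $p_0/\Gamma$.
\end{enumerate}
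Given such an $A$, we have $\norm{a-A\theta}\le1$ with probability $(7\Gamma)^{-s}$. In that case $\mu(B)\ge p_0/2$ and $\norm{\E[Y\mid B]-\theta}\le20+3\Gamma\cdot(2/\Gamma)=26$. With probability at least $1/2$, both estimates have error at most $p_0/(100\Gamma)$, and then the ratio has error at most $1$. Now run $\lceil4(7\Gamma)^s\log(1/p_0)\rceil$ trials on disjoint samples.
\end{proof}

\section{Theoretical Analysis}\label{app:theory}

\subsection{Parameters \& Subroutines}\label{app:params}

Rescale so that $\sigma=1$. Let $\ell=\lceil\log(c_0dk\kappa R/(\alpha\beta))\rceil$ and set
\begin{gather*}
\bar R=e^\ell,\qquad\eta=e^{-16\ell},\qquad\Gamma=e^{10\ell},\qquad\lambda_0=\frac{\alpha^2}{16d},\qquad S_0=2\bar R^2I,\qquad T=8\ell,\\
h_0=\lceil\kappa+\log(k/\eta^2)\rceil,\qquad h=2h_0+2T,\qquad\xi=(c_1T)^{-2},\qquad N=h/\xi^2,\qquad b=N/\xi^2,\\
t=3hb,\qquad t'=c_2N\ell,\qquad K=c_3t',\qquad\tau=\frac{\alpha^2}{192K},\qquad D=\lceil c_4\ell^2K/\tau\rceil.
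\end{gather*}
Here $c_1,\dots,c_4$ are large integer constants, chosen in this order. The constant $c_0$ is chosen last, so that $e^\ell$ exceeds every fixed polynomial in $\ell$ that appears. Note that $\lambda_0\ge e^{-2\ell}$ and
\[
N=O(\kappa\ell^5),\qquad t=O(\kappa^2\ell^{10}),\qquad K=O(\kappa\ell^6),\qquad D=O(\kappa^2\ell^{14}/\alpha^2).
\]
The map $\proj$ is the projection onto the ball of radius $\bar R$. The radii in the first two subroutines are those supplied by the lemmas below.

\paragraph{$\Mom(S)$.}
Turn disjoint pairs of records into vectors $u=S^{-1/2}(x-x')/\sqrt2$. Turn disjoint batches of these into matrices $Y=\frac1b\sum_{l=1}^bu_lu_l^\top$. On disjoint blocks of such matrices, run \Guess{} with matrix tests and parameters $(t,O(\xi N))$. Each guess $\hat\theta$ is PSD. Pass the matrices $(I+\hat\theta)^{1/2}$ to \Agg{} with radius $O(\sqrt{\xi N})$. Project each output, in Frobenius norm, to a matrix $A\succeq I$, and return $S^{1/2}(A^2-I)S^{1/2}$.

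\paragraph{$\Cen(S)$.}
On disjoint blocks of vectors $S^{-1/2}x$, run \Guess{} with vector tests and parameters $(t',O(\sqrt{t'}))$. Pass the guesses to \Agg{} with radius $O(\sqrt{t'})$, and multiply the outputs by $S^{1/2}$.

\paragraph{Fitting the weights.}
Let $\hat g_j$ be the density of $\calN(m_j,S_j)$ and let $q_\omega=\sum_j\omega_j\hat g_j$. Line~\ref{line:weights} applies Lemma~\ref{lem:sgd} to the loss $-\log q_\omega(x)$, over probability vectors with all $\omega_j\ge1/(2L)$. Each partial derivative is at most $2L$ in absolute value.

\paragraph{Fitting the PSD model.}
Let $\bar\gamma=\omega\otimes\gamma$, a distribution on $[L]\times\R^d$. Let $\phi(j,z)\in\R^F$ list the functions $\omega_i^{-1/2}\one\{j=i\}H(z)$, where $i\in[L]$ and $H$ ranges over the orthonormal Hermite polynomials of degree at most $D$. These $F\le L(d+1)^D$ functions are orthonormal in $L^2(\bar\gamma)$. Define
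\[
\Theta=3e^KF/\eta^2,\qquad\bar\phi=\phi\cdot\one\{\norm\phi^2\le\Theta\},\qquad v_M=\eta+\bar\phi^\top M\bar\phi.
\]
Line~\ref{line:fit} applies Lemma~\ref{lem:sgd} to the loss $-\log v_M(j,z)$, over $M\succeq0$ with $\Tr M\le1+\eta$. The gradients have norm at most $\Theta/\eta$. Call the fitted function $\hat v$. The model is the distribution proportional to $\hat v\bar\gamma$, and we sample from it by rejection from $\bar\gamma$.

\subsection{Privacy \& Scalability Analysis}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $1$-DP. Its sample size, its running time, and the expected time per synthetic sample are $\exp(O(\ell^{15}\kappa^2/\alpha^2))$.
\end{theorem}

\begin{proof}
All lists have fixed lengths, counting repetitions, so records can be allotted to calls in advance. Each record enters one call to Lemma~\ref{lem:sgd} or Lemma~\ref{lem:agg}, where it affects one sample. That call is $1$-DP for every value of the earlier outputs, and the rest of the algorithm sees the record only through its output.

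Each call to \Agg{} has $\log(1/p_0)=O(t\ell)$, so its cost and list size are $\exp(O(t\ell^2))$. After $T+1$ levels of calls, $L=\exp(O(\kappa^2\ell^{13}))$. The two convex programs and the rejection sampler cost $\poly(F,\Theta,1/\eta)=\exp(O(\log L+D\ell))$.
\end{proof}

\subsection{Learning a Coarse GMM}

Let $P=\calD*\calN(0,\lambda_0I)$ be the law of a noisy record. From now on $G$ denotes the mixture of Definition~\ref{def:class} convolved with the same noise. Then $D_2(P\|G)\le\kappa$ by data processing, and the components $G_i=\calN(\mu_i,\Sigma_i)$ satisfy $\lambda_0I\preceq\Sigma_i\preceq2I$. Write $p,g,g_i$ for the densities. Gaussian concentration gives $\E_G[\norm X^4\one\{\norm X>\bar R\}]\le e^{-\Omega(\bar R^2)}\le e^{-\kappa}\eta^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\E_P\bigl[\norm X^2\one\{\norm X>\bar R\}\bigr]\le\eta.
\end{equation}

We first split $P$ into clusters. These are used only in the analysis.

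\begin{lemma}\label{lem:clusters}
There are weights $\pi_i$ and distributions $P_i$ on the ball of radius $\bar R$, indexed by a subset of $[k]$, such that
\[
\sum_i\pi_iP_i\le P,\qquad\sum_i\pi_i\ge1-3\eta,\qquad P_i\le e^{h_0}P,\qquad P_i\le e^{h_0}G_i.
\]
Moreover, $P_i\{p>e^{h_0}g_i/\eta\}\le\eta$.
\end{lemma}

\begin{proof}
The set $B=\{x:\norm x\le\bar R,\ p(x)\le e^\kappa g(x)/\eta\}$ has $P(B)\ge1-2\eta$, by~\eqref{eq:tail} and Markov's inequality. The functions $\one_B\,p\,w_ig_i/g$ sum to $\one_Bp$, and the $i$-th is at most $e^\kappa g_i/\eta$. Let $\pi_i$ be its integral. Discard the indices with $\pi_i<\eta/k$ and normalize the rest. For the last claim, the density $p_i$ of $P_i$ satisfies $P_i\{p_i<\eta p\}\le\eta$ and $p_i\le e^{h_0}g_i$.
\end{proof}

\subsubsection{Learning the Covariances}

For $S\succ0$, define
\[
\norm E_S=\frac1N\norm{S^{-1/2}ES^{-1/2}}_{(N)}.
\]
This is unchanged when one linear change of coordinates is applied to both $E$ and $S$. By~\eqref{eq:contract}, it can only decrease when $S$ increases in the PSD order.

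\begin{lemma}\label{lem:second}
If $\Sigma\succ0$ and $\nu\le e^h\calN(0,\Sigma)$ is a distribution, then $\norm{C_\nu-\Sigma}_\Sigma\le3\xi$.
\end{lemma}

\begin{proof}
We may take $\Sigma=I$. For a test $Q$, Jensen's inequality and~\eqref{eq:mgf} give
\[
\xi\ip{Q,C_\nu-I}\le h+\log\E_{u\sim\gamma}e^{\xi\ip{Q,uu^\top-I}}\le h+2\xi^2N=3\xi^2N.\qedhere
\]
\end{proof}

The next lemma is the heart of the argument. It tolerates total variance $3N$ in unknown directions, and its error is only $O(\xi N)$.

\begin{lemma}\label{lem:batch}
Let $\mu$ and $\nu$ be distributions on $\R^d$ with $\nu\le e^h\mu$ and $\nu\le e^h\calN(0,\Sigma)$, and with $\norm u^2\le\Gamma$ on the support of $\nu$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $3$. Suppose that $\Pi$ has rank at most $N$ and that $\Tr(\Pi C_\nu)\le3N$. Let $Y=\frac1b\sum_{l=1}^bu_lu_l^\top$ for independent $u_l\sim\mu$.

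Then the law of $Y$ has a $(t,O(\xi N))$-center $\theta$ for matrix tests, and there is a distribution $\nu^+\le4\nu$ with $\norm{\theta-C_{\nu^+}}_{(N)}=O(\xi N)$.
\end{lemma}

\begin{proof}
Write $u=y+z$ with $y=\Pi u$. Let $\nu'\le2\nu$ be $\nu$ conditioned on $\norm y^2\le6N$. Put $H=\E_{\nu'}yy^\top$ and $\widehat H=\frac1b\sum_ly_ly_l^\top$. The matrix $\widehat H-H$ has rank at most $N$, so for a batch drawn from $\nu'$,
\[
\E\norm{\widehat H-H}_*^2\le N\,\E\norm{\widehat H-H}_F^2\le\frac{36N^3}b=(6\xi N)^2.
\]
Let $\calE$ be the event that $\norm{\widehat H-H}_*\le9\xi N$ and that $\norm{y_l}^2\le6N$ for all $l$. It depends only on the $y_l$, and it has probability at least $1/2$ under $\nu'^{\otimes b}$. Let $\bar\nu$ be $\nu'^{\otimes b}$ conditioned on $\calE$. Since $2^{b+1}e^{hb}\le e^t$,
\begin{equation}\label{eq:dominate}
\bar\nu\le e^t\mu^{\otimes b}\qquad\text{and}\qquad\bar\nu\le e^t\,\one_\calE\,\calN(0,\Sigma)^{\otimes b}.
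\end{equation}
Let $\Sigma_0=(I-\Pi)\Sigma\preceq3I$ and $\theta=H+\Sigma_0$, so that $\norm\theta_F\le6N+3\sqrt d\le\Gamma$. We have $\ip{Q,Y-\theta}=a_1+a_2+a_3$, where
\[
a_1=\ip{Q,\widehat H-H},\qquad a_2=\frac2b\sum_ly_l^\top Qz_l,\qquad a_3=\frac1b\sum_l\ip{Q,z_lz_l^\top-\Sigma_0}.
\]
Fix $y_1,\dots,y_b$ satisfying $\calE$. Under the Gaussian measure, the $z_l$ are independent of the $y_l$ and have law $\calN(0,\Sigma_0)$. We bound the three terms in expectation over these $z_l$.

\underline{First term.}
Diagonalize $\widehat H-H=\sum_je_jv_jv_j^\top$. By Cauchy--Schwarz and (S3),
\[
a_1^2\sos\Bigl(\sum_j|e_j|\Bigr)\sum_j|e_j|\norm{Qv_j}^2\sos(9\xi N)^2.
\]
Hence $a_1^{2t}\sos(9\xi N)^{2t}$.

\underline{Second term.}
The variable $a_2$ is a centered Gaussian with variance $V=4b^{-2}\sum_l\norm{\Sigma_0^{1/2}Qy_l}^2\sos72N/b$. Hence
\[
\E a_2^{2t}=(2t-1)!!\,V^t\sos(144tN/b)^t=(432\,\xi^2N^2)^t.
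\]

\underline{Third term.}
Let $B=\Sigma_0^{1/2}Q\Sigma_0^{1/2}/3$. Removing one factor at a time with (S2) and (S3) gives $\Tr B^{2j}=\norm{B^j}_F^2\sos\norm B_F^2\sos N$ for $j\ge1$. Let $Z=b(a_3-a_3')/3$, where $a_3'$ is an independent copy of $a_3$. As a power series in $s$,
\[
\E e^{sZ}=\det(I-4s^2B^2)^{-b/2}=\exp\Bigl(\frac b2\sum_{j\ge1}\frac{(2s)^{2j}}j\Tr B^{2j}\Bigr).
\]
Each coefficient is a nonnegative combination of products of the $\Tr B^{2j}$, and by (S1) we may replace every such factor by $N$. So $\E Z^{2t}/(2t)!$ is certifiably at most the coefficient of $s^{2t}$ in $(1-4s^2)^{-bN/2}$. Evaluating this series at $s=\xi$ bounds the coefficient by $\xi^{-2t}e^{4\xi^2bN}\le(e/\xi)^{2t}$. By (S2),
\[
\E a_3^{2t}\sos(3/b)^{2t}\,\E Z^{2t}\sos\Bigl(\frac{6et}{b\xi}\Bigr)^{2t}=(18e\,\xi N)^{2t}.
\]

Combining the three bounds by (S2), and using (S1) with~\eqref{eq:dominate}, gives $\E_{\bar\nu}\ip{Q,Y-\theta}^{2t}\sos(O(\xi N))^{2t}$. So $\theta$ is a center. Let $\nu^+\le4\nu$ be the law of $u_1$ under $\bar\nu$. By symmetry $\E_{\bar\nu}Y=C_{\nu^+}$, and Jensen's inequality gives the last claim.
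\end{proof}

Lemma~\ref{lem:agg} works in a Euclidean norm, and $\norm{\cdot}_{(N)}$ is not one. The square roots in \Mom{} convert between the two. Part (i) below adapts the proof of the Powers--St\o rmer inequality.

\begin{lemma}\label{lem:sqrt}
Let $C,C'\succeq0$, $A=(I+C)^{1/2}$, $A'=(I+C')^{1/2}$, and $0<\delta<1$.
\begin{enumerate}[(i)]
\item If $\norm{C'-C}_{(N)}\le\delta N$, then $\norm{A'-A}_F^2\le\delta N$.
\item If $\norm{A'-A}_F^2\le\delta N$ and $\Tr(Q^2C)\le12N$ for all tests $Q$, then $\norm{C'-C}_{(N)}\le9\sqrt\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in a basis where $\Delta=A'-A=\diag(\Delta_j)$.

\underline{(i):}
We have $(C'-C)_{jj}=\Delta_j(A+A')_{jj}$ and $(A+A')_{jj}\ge\max\{2,|\Delta_j|\}$. Let $q_j$ be $\Delta_j$ clipped to $[-1,1]$, so that $q_j(C'-C)_{jj}\ge\Delta_j^2$. The test $\min\{1,\sqrt N/\norm\Delta_F\}\diag(q_j)$ shows that $\min\{\norm\Delta_F^2,\sqrt N\norm\Delta_F\}\le\delta N$. Since $\delta<1$, the minimum is attained by its first term.

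\underline{(ii):}
For a test $Q$, we have $\ip{Q,C'-C}=\ip{Q,A\Delta+\Delta A+\Delta^2}\le2\norm{QA}_F\norm\Delta_F+\norm\Delta_F^2$, and $\norm{QA}_F^2\le13N$.
\end{proof}

Let $\psi(\lambda)=(\lambda-1)/(\lambda+1)$. Define $\Psi(S,\Sigma)=\sum_j\psi(\lambda_j)^2$, where the $\lambda_j$ are the eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$. At most $4\Psi(S,\Sigma)$ of them lie outside $[1/3,3]$.

\begin{theorem}\label{thm:shapes}
After Line~\ref{line:clip}, every $S\in\calS$ satisfies $2^{-T}I\preceq S\preceq6I$. With probability $1-\eta$, for each cluster $i$ of Lemma~\ref{lem:clusters} there is an $S\in\calS$ with $\Psi(S,\Sigma_i)\le6N$.
\end{theorem}

\begin{proof}
The first claim holds because \Mom{} returns PSD matrices. Fix $i$ and write $\Sigma=\Sigma_i$. Let $\mu$ and $\nu_0$ be the laws of $(X-X')/\sqrt2$ for independent draws from $P$ and from $P_i$, respectively. We construct distributions $\nu_{s+1}\le4\nu_s$ and matrices $S^{(s)}$ that belong to $\calS$ after round $s$. For $s\le T$, we then have $\nu_s\le e^h\mu$ and $\nu_s\le e^h\calN(0,\Sigma)$. Write $C_s=C_{\nu_s}$, and define the noiseless iterates
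\[
M_0=S^{(0)}=S_0,\qquad M_{s+1}=\frac{M_s+C_{s+1}}2.
\]
We maintain the invariant
\begin{equation}\label{eq:invariant}
\norm{S^{(s)}-M_s}_{S^{(s)}}\le\frac s{10T}.
\end{equation}
Suppose that it holds for $s$. Let $\bar M_s=2^{-s}S_0+(1-2^{-s})\Sigma\succeq\Sigma$. Lemma~\ref{lem:second} gives $\norm{M_s-\bar M_s}_\Sigma\le3\xi$, and so
\begin{equation}\label{eq:compare}
\norm{\bar M_s-S^{(s)}}_{S^{(s)}+\Sigma}\le\frac1{10}+3\xi\le\frac15.
\end{equation}

\underline{One round.}
Change coordinates so that $S^{(s)}=I$ and $\Sigma=\diag(\lambda_j)$. We check the hypotheses of Lemma~\ref{lem:batch} for $\nu_s$. On its support, $\norm u^2\le2^T\le\Gamma$. The $j$-th diagonal entry of $(I+\Sigma)^{-1/2}(\bar M_s-I)(I+\Sigma)^{-1/2}$ is at least $\psi(\lambda_j)$, which exceeds $1/2$ when $\lambda_j>3$. If there were $N$ such indices, the projection onto them would violate~\eqref{eq:compare}. So $\Pi$ has rank below $N$.

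Next, $C_s\preceq2M_s$. This follows from the recursion for $s\ge1$ and from the choice of $S_0$ for $s=0$. If $Q$ is a test, then so is $Q^2$, and~\eqref{eq:invariant} gives
\[
\Tr(Q^2C_s)\le2\Tr Q^2+2\norm{M_s-I}_{(N)}\le3N.
\]
Taking $Q=\Pi$ verifies the last hypothesis. Let $\nu_{s+1}$ be the distribution $\nu^+$ of Lemma~\ref{lem:batch}. Then $\Tr(Q^2C_{s+1})\le12N$ for every test $Q$.

By Lemmas~\ref{lem:batch} and~\ref{lem:guess}, each guess in $\Mom(S^{(s)})$ is within $O(\xi N)$ of $C_{s+1}$ in $\norm{\cdot}_{(N)}$ with probability at least $p_0$. By Lemmas~\ref{lem:sqrt}(i) and~\ref{lem:agg}, with probability $1-e^{-t}$ some aggregated matrix is within Frobenius distance $O(\sqrt{\xi N})$ of $(I+C_{s+1})^{1/2}$. The projection does not increase this distance. By Lemma~\ref{lem:sqrt}(ii), the corresponding output $\widehat C$ satisfies
\[
\norm{\widehat C-C_{s+1}}_{S^{(s)}}=O(\sqrt\xi)\le\frac1{10T}
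\]
if $c_1$ is large enough. Put $S^{(s+1)}=(S^{(s)}+\widehat C)/2$. Since $S^{(s+1)}\succeq S^{(s)}/2$,
\[
\norm{S^{(s+1)}-M_{s+1}}_{S^{(s+1)}}\le\norm{S^{(s)}-M_s}_{S^{(s)}}+\norm{\widehat C-C_{s+1}}_{S^{(s)}}.
\]
This proves~\eqref{eq:invariant} for $s+1$. Each call uses fresh records, so the total failure probability is at most $kTe^{-t}\le\eta$.

\underline{The last iterate.}
In the original coordinates, $\norm{\bar M_T-\Sigma}_\Sigma\le2^{-T}\cdot2d\bar R^2/\lambda_0\le1/10$. With~\eqref{eq:compare} this gives $\norm{\Sigma-S^{(T)}}_{S^{(T)}+\Sigma}\le3/10$. The whitened matrix $E$ in this norm has eigenvalues $\psi(\lambda_j)\in(-1,1)$. Testing it against $\min\{1,\sqrt N/\norm E_F\}E$ shows that $\Psi(S^{(T)},\Sigma)=\norm E_F^2\le N$.

On the span of the eigenvectors of $S^{(T)}$ with eigenvalue above $6$, we have $v^\top\Sigma v<v^\top S^{(T)}v/3$. So this span has dimension $r\le4N$, and clipping subtracts a PSD matrix of rank $r$. By interlacing, all but $r$ of the new relative eigenvalues lie between two old ones, $\lambda_j$ and $\lambda_{j-r}$, in sorted order. As $\psi$ is monotone and $|\psi|<1$, the new value of $\Psi$ is at most $2N+r\le6N$.
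\end{proof}

\subsubsection{Learning the Means and Weights}

\begin{theorem}\label{thm:coarse}
With probability $1-3\eta$, the mixture $q$ of Line~\ref{line:weights} satisfies $P\{p>e^Kq\}\le9\eta$.
\end{theorem}

\begin{proof}
Fix a cluster $i$ and a matrix $S$ given by Theorem~\ref{thm:shapes}. Change coordinates so that $S=I$ and $G_i=\calN(m,\diag(\lambda_j))$. All $\lambda_j$ are at least $\lambda_0/6$. Write $x-m=y+z$, where $y$ consists of the at most $24N$ coordinates with $\lambda_j>3$. On the support of $P_i$, both $x$ and $y$ have norm at most $e^{5\ell}$.

\underline{Centers.}
Cut the range of $y$ into $M=e^{O(N\ell)}$ cells of diameter at most $1$. For large $c_2$ we have $t'\ge h_0+\log(kM/\eta)$. Discard the cells of $P_i$-mass below $\eta/M$. Let $\nu$ be $P_i$ conditioned on a remaining cell, let $y_0$ be a point of that cell, and put $\theta=m+y_0$. Then $\nu\le e^{t'}P$ and $\nu\le e^{t'}G_i$. Under $G_i$, the vector $z$ is a centered Gaussian with covariance at most $3I$. For vector tests, (S1) and (S2) give
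\[
\E_\nu\ip{v,x-\theta}^{2t'}\sos4^{t'}\bigl(1+e^{t'}(6t')^{t'}\bigr).
\]
So $\theta$ is a $(t',O(\sqrt{t'}))$-center of $P$. By Lemmas~\ref{lem:guess} and~\ref{lem:agg}, $\Cen(S)$ returns a point $\hat\theta$ with $\norm{\theta-\hat\theta}^2=O(t')$. This holds for all clusters and remaining cells, except with probability $kMe^{-t'}\le\eta$.

\underline{Likelihood ratios.}
Let $\hat g$ be the density of $\calN(\hat\theta,I)$. Since $z$ is orthogonal to $y-y_0$, every $x$ in the cell satisfies $\norm{x-\hat\theta}^2\le\norm z^2+2\ip{z,\theta-\hat\theta}+O(t')$. Dropping the nonpositive terms that come from $\lambda_j>3$, we get
\begin{align*}
2\log\frac{g_i(x)}{\hat g(x)}&\le\sum_{\lambda_j\le3}(\lambda_j-1-\log\lambda_j)+V(z)+O(t'),\\
\text{where}\quad V(z)&=\sum_{\lambda_j\le3}(\lambda_j-1)\Bigl(\frac{z_j^2}{\lambda_j}-1\Bigr)+2\ip{z,\theta-\hat\theta}.
\end{align*}
We have $\sum_{\lambda_j\le3}(\lambda_j-1)^2\le16\Psi\le96N$. Also $\lambda-1-\log\lambda\le O(\ell)(\lambda-1)^2$ for $\lambda\ge\lambda_0/6$. So the first sum is $O(t')$. Cauchy--Schwarz and~\eqref{eq:mgf} give $\log\E_{G_i}e^{V/16}=O(t')$. Hence $V\le O(t')$ outside a set of $G_i$-mass at most $\eta e^{-t'}$, which has $\nu$-mass at most $\eta$.

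Let $q^\circ$ be the uniform mixture of the at most $kM\le e^{t'}$ Gaussians $\hat g$ selected in this way, one for each cluster and remaining cell. Counting the discarded cells, the event that $V$ is large, and the last event of Lemma~\ref{lem:clusters}, we have $p\le e^{O(t')}q^\circ$ with $P_i$-probability at least $1-3\eta$. It therefore holds with $P$-probability at least $1-6\eta$.

\underline{Weights.}
Some feasible weight vector gives a mixture $q^*\ge q^\circ/2$. With probability $1-\eta$, the fitted mixture $q$ has excess loss at most $\eta$. Comparing it with the feasible mixture $(1-\eta)q+\eta q^*$ gives
\[
\E_P\log\Bigl(1-\eta+\eta\frac{q^*}q\Bigr)\le\eta.
\]
The integrand is always at least $-2\eta$, and it is at least $1$ when $q^*>eq/\eta$. So that event has probability at most $3\eta$. The theorem follows for large $c_3$.
\end{proof}

\subsection{Utility Analysis}

We now show that smoothing gives every bounded density a square root of low degree. The bound does not depend on $d$.

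\begin{lemma}\label{lem:degree}
Let $f:\R^d\to[\eta,\eta e^a]$ be measurable, with $a\ge2$, and let $u=U_\tau f$. For integers $m\ge1$ and $D\ge2m$, the squared $L^2(\gamma)$ distance from $\sqrt u$ to the polynomials of degree at most $D$ is at most
\[
\Bigl(\frac{4e^2m^2a}{\tau D}\Bigr)^m\int u\,d\gamma.
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $\Phi=f(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\zeta)$ for $\zeta\sim\gamma$, so that $u(x)=\E\Phi$. Differentiating the Gaussian kernel gives
\[
\nabla^ju(x)=(e^{2\tau}-1)^{-j/2}\,\E[\Phi\,\mathrm{He}_j(\zeta)],
\]
where $\mathrm{He}_j$ is the Hermite tensor of order $j$. For a tensor $A$ of Euclidean norm one, $\ip{A,\mathrm{He}_j}$ has $L^2$ norm at most $\sqrt{j!}$. By Theorem~\ref{thm:hyper}, its $L^a$ norm is at most $a^{j/2}\sqrt{j!}$. For the conjugate exponent $a'$, we have $\norm\Phi_{a'}\le u(x)^{1-1/a}\norm\Phi_\infty^{1/a}\le e\,u(x)$. H\"older's inequality gives
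\[
\norm{\nabla^ju}\le e\,j!\,r^ju,\qquad\text{where }r=\sqrt{a/(2\tau)}.
\]
The $l$-th derivative of $s\mapsto\sqrt s$ is at most $l!\,s^{1/2-l}$ in absolute value. Fa\`a di Bruno's formula, a sum over partitions $\mathcal P$ of $[m]$, now yields
\[
\norm{\nabla^m\sqrt u}\le\sqrt u\,(er)^m\sum_{\mathcal P}|\mathcal P|!\prod_{B\in\mathcal P}|B|!=\sqrt u\,(er)^m\,m!\,2^{m-1}\le\sqrt u\,(2erm)^m.
\]
The equality holds because ordering the blocks, and the elements within each block, amounts to cutting a permutation of $[m]$ into segments. Let $W_j$ be the squared norm of the Hermite component of $\sqrt u$ of degree $j$. Then
\[
(D/2)^m\sum_{j>D}W_j\le\sum_{j\ge m}j(j-1)\cdots(j-m+1)W_j=\int\norm{\nabla^m\sqrt u}^2d\gamma\le(2erm)^{2m}\int u\,d\gamma.\qedhere
\]
\end{proof}

Fix a mixture $q$ that satisfies Theorem~\ref{thm:coarse}, and let $P'$ be $P$ conditioned on $p\le e^Kq$. If a record has density $p'$, then the pair $(J,x)$ of Line~\ref{line:assign} has density $\omega_j\hat g_j(x)\cdot p'(x)/q(x)$. So for a record drawn from $P'$, the pair $(J,Z)$ has a density $f\le2e^K$ with respect to $\bar\gamma$. The pair $(J,Z')$ then has density $u=U_\tau f$, where $U_\tau$ acts on the second argument. Let $u_0$ be the density of $(J,Z')$ for a record drawn from $P$, which is what the algorithm sees. We have $\norm{u-u_0}_1\le18\eta$. Here and below, function norms and integrals are with respect to $\bar\gamma$.

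\begin{lemma}\label{lem:fit}
With probability $1-\eta$, the model of Line~\ref{line:fit} is within total variation distance $O(e^{-6\ell})$ of $u\bar\gamma$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:degree} to each $f(j,\cdot)+\eta$, with $a=K+\log(3/\eta)=O(K)$ and $m=\lceil\log(2/\eta^2)\rceil=O(\ell)$. For large $c_4$, the factor in front of the integral is at most $e^{-m}\le\eta^2/2$. Averaging over $j$, the orthogonal projection $\ip{c,\phi}$ of $\sqrt{u+\eta}$ satisfies
\[
\norm{\sqrt{u+\eta}-\ip{c,\phi}}_2\le\eta\qquad\text{and}\qquad\norm c^2\le1+\eta.
\]
The set $\{\norm\phi^2>\Theta\}$ has mass at most $F/\Theta$, so the integral of $u+\eta\le3e^K$ over it is at most $\eta^2$. Hence $\norm{\sqrt{u+\eta}-\ip{c,\bar\phi}}_2\le2\eta$. The feasible function $v^*=v_{cc^\top}$ is therefore within $O(\eta)$ of both $u$ and $u_0$ in $L^1$.

With probability $1-\eta$, Lemma~\ref{lem:sgd} gives $\int u_0\log(v^*/\hat v)\le\eta$. Everywhere, $|\log(v^*/\hat v)|\le\log(1+2\Theta/\eta)\le e^{3\ell}$. Also $\int\hat v\le1+2\eta$. Using $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, we get
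\[
\norm{\sqrt{v^*}-\sqrt{\hat v}}_2^2\le\int\Bigl(v^*\log\frac{v^*}{\hat v}-v^*+\hat v\Bigr)=O(e^{3\ell}\eta)=O(e^{-13\ell}).
\]
By Cauchy--Schwarz, $\norm{\hat v-u}_1=O(e^{-6\ell})$. Normalizing $\hat v$ at most doubles this error.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps,\beta\in(0,1)$, $\kappa\ge1$, $0<\alpha\le\sigma\le R$, and $\ell=\lceil\log(c_0dk\kappa R/(\alpha\beta))\rceil$. There is an
\[
n=\frac1\eps\exp\Bigl(O\Bigl(\ell^{15}\,\frac{\kappa^2\sigma^2}{\alpha^2}\Bigr)\Bigr)
\]
such that Algorithm~\ref{alg:main}, run on a random subsample of $n$ records, is $\eps$-DP and takes $\poly(n)$ time. If the records are drawn from $\calD\in\calC(k,\kappa,\sigma,R)$, then with probability $1-\beta$ the law $\widetilde\calD$ of the sampler satisfies $W_2(\calD,\widetilde\calD)\le\alpha$.
\end{theorem}

\begin{proof}
Privacy and cost follow from Theorems~\ref{thm:privacy} and~\ref{thm:subsample}. Take $\sigma=1$. Theorem~\ref{thm:coarse} and Lemma~\ref{lem:fit} both hold with probability at least $1-4\eta\ge1-\beta$.

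Consider the map $(j,z)\mapsto\proj(m_j+S_j^{1/2}z)$, which is $\sqrt6$-Lipschitz in $z$. It sends $f\bar\gamma$ to $\proj P'$ and sends the fitted model to $\widetilde\calD$. Let $P''$ be the image of $u\bar\gamma$. Apply Theorem~\ref{thm:ov} conditionally on $J$. By the chain rule for KL divergence,
\[
W_2^2(\proj P',P'')\le6\tau\KL(f\bar\gamma\|\bar\gamma)\le6\tau\log(2e^K)\le\frac{\alpha^2}{16}.
\]
Two distributions on the ball of radius $\bar R$ at total variation distance $\delta$ are within $2\bar R\sqrt\delta$ in $W_2$. Passing through $P$, $\proj P$, $\proj P'$, and $P''$, and using~\eqref{eq:tail} for the second step, we obtain
\[
W_2(\calD,\widetilde\calD)\le\frac\alpha4+\sqrt\eta+2\bar R\sqrt{9\eta}+\frac\alpha4+O(\bar Re^{-3\ell})\le\alpha.\qedhere
\]
\end{proof}

For labeled data we use the conditional setting of~\cite{ZZM25}, in which the label distribution is given.

\begin{corollary}\label{cor:training}
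Let $Z=(X,Y)$ with $Y\in[c]$, and suppose that each conditional law of $X$ lies in $\calC(k,\kappa,\sigma,R)$. Given $n$ samples per class, with $n$ as in Theorem~\ref{thm:main}, there is an $\eps$-DP algorithm that outputs $\widetilde Z=(\widetilde X,Y)$ with the following guarantee. With probability $1-c\beta$, every loss $f$ that is $\Lambda$-Lipschitz in $x$ satisfies $|\E f(Z)-\E f(\widetilde Z)|\le\Lambda\alpha$. In any family of such losses, a minimizer for $\widetilde Z$ has excess risk at most $2\Lambda\alpha$ for $Z$.
\end{corollary}

\begin{proof}
Run the algorithm on each class. The runs use disjoint records. Take a union bound and average~\eqref{eq:loss} over $Y$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{lemma}\label{lem:sets}
There are constants $c,C>0$ such that the following holds for $\kappa,d\ge C$ and $0<\alpha\le1$. For some even $M\ge\exp(c\min\{d,\kappa^2/\alpha^2\})$, there are sets $B_1,\dots,B_M\subseteq\R^d$ at pairwise distance at least $5\alpha$, all of the same Gaussian measure, with $\gamma(\bigcup_jB_j)\ge2e^{-\kappa}$.
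\end{lemma}

\begin{proof}
For a uniformly random unit vector $v$, let $F(s)=\Pr[\sqrt d\,v_1>s]$. We use the standard cap estimates
\[
e^{-C_1s^2}\le F(s)\le e^{-s^2/2}\qquad\text{for }1\le s\le\sqrt d/2.
\]
The lower bound follows by integrating the density $\Theta(\sqrt d)(1-x^2)^{(d-3)/2}$ of $v_1$ from $s/\sqrt d$ to $(s+1)/\sqrt d$. We may take $C_1\ge1$. Set
\[
a=\frac{\min\{\kappa/\alpha,\sqrt d\}}{160C_1},\qquad\Delta=10\alpha,\qquad\Lambda=8C_1a\Delta\le\frac\kappa2.
\]
By choosing $C$ large, we make $a$ larger than any given constant. In particular $\Lambda\le a^2/8$. The interval $[a,2a]$ contains at least $a/(2\Delta)$ consecutive intervals of length $\Delta$, and $\log F$ drops by at most $4C_1a^2$ across it. So some $s\ge a$ has $F(s+\Delta)\ge e^{-\Lambda}F(s)$.

Draw $M_0=\lfloor1/(2F(s))\rfloor$ independent uniform unit vectors $v^{(j)}$, and write $\hat x=x/\norm x$. Define
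\[
A_j=\Bigl\{x:\ \norm x\ge\tfrac{\sqrt d}2,\quad\sqrt d\ip{v^{(j)},\hat x}>s+\Delta,\quad\sqrt d\ip{v^{(l)},\hat x}\le s\text{ for all }l\ne j\Bigr\}.
\]
Points $x,x'$ in different sets satisfy $\norm{x-x'}\ge(\sqrt d/2)\norm{\hat x-\hat x'}\ge5\alpha$. Each set has measure at most $m_0=e^{-a^2/2}$. Moreover,
\[
\E\,\gamma\Bigl(\bigcup_jA_j\Bigr)\ge\tfrac12M_0F(s+\Delta)\bigl(1-M_0F(s)\bigr)\ge\frac{e^{-\Lambda}}{16}.
\]
Fix vectors that attain this bound. Merge the sets greedily into groups of measure between $m_0$ and $2m_0$, leaving less than $m_0$ unused. Shrink each group to measure exactly $m_0$, and drop one group if their number is odd. The number $M$ of groups satisfies $Mm_0\ge e^{-\Lambda}/64\ge2e^{-\kappa}$, and hence $M\ge e^{a^2/4}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds for $\kappa,d\ge C$ and $0<\alpha\le\sigma$. Suppose that an algorithm receives $n$ samples from $\calD$ and outputs $\widetilde\calD$ with $W_1(\calD,\widetilde\calD)\le\alpha$ with probability at least $2/3$, whenever $\calD$ is $\calN(0,\sigma^2I)$ conditioned on an event of probability at least $e^{-\kappa}$. Then
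\[
n\ge\exp\bigl(c\min\{d,\kappa^2\sigma^2/\alpha^2\}\bigr).
\]
All these distributions belong to $\calC(1,\kappa,\sigma,R)$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Conditioning on $B$ gives divergence $D_2=\log(1/\gamma(B))$, which proves the last claim. With the sets of Lemma~\ref{lem:sets}, let $\calD_{\mathcal I}$ be $\gamma$ conditioned on $\bigcup_{j\in\mathcal I}B_j$. This is an admissible input when $|\mathcal I|\ge M/2$. If $|\mathcal I|=M/2$, then half of the mass of $\calD_{[M]}$ lies at distance at least $5\alpha$ from the support of $\calD_{\mathcal I}$. So $W_1(\calD_{[M]},\calD_{\mathcal I})>2\alpha$.

Compare $n$ samples from $\calD_{[M]}$ with $n$ samples from $\calD_{\mathcal I}$, for a uniformly random $\mathcal I$ of size $M/2$. In both experiments, the samples fall in distinct sets except with probability at most $n^2/M$. Conditioned on this event, the two experiments have the same law. Their total variation distance is thus at most $n^2/M$. On the other hand, the event $W_1(\calD_{[M]},\widetilde\calD)\le\alpha$ has probability at least $2/3$ in the first experiment and at most $1/3$ in the second. Therefore $n^2\ge M/3$.
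\end{proof}

\end{document}
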